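# SARMA from Any Starting Point: Global Error Bounds and Linear Convergence for High-Dimensional ARMA Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalable ARMA (SARMA) model is an infinite-order vector autoregression whose coefficients share a few unknown decay rates. Its least squares loss is nonconvex, and the existing error bounds assume that the fitted rates are already close to the true ones. This paper develops a global theory. At every parameter value, the tangent space of the model captures a fraction of the error that does not depend on the dimension. In finite samples, every stationary point of the nuclear norm penalized loss therefore attains the minimax rate. An analogous bound holds for sparse loadings, with exponentially many series. A damped Gauss–Newton algorithm reaches these bounds at a linear rate from any starting point. Rank constraints behave differently. At the true Tucker ranks there can be arbitrarily bad local minima, but they disappear once the working predictor rank reaches the sum of the true ranks. The results need no identifiability, separation of rates or minimal signal strength, and they allow small misspecification.

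*MSC2020 subject classifications*: Primary 62M10; secondary 62H12, 90C26

## 1 Introduction

Let an $N$-dimensional time series $\{y_t\}_{t=1}^T$ follow the vector autoregression
$$
y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t,\qquad A_j=\sum_{i=1}^d\ell_{j,i}(\omega)G_i. \tag{1.1}
$$
Each sequence $\ell_{\cdot,i}(\omega)$ is a single lag, an exponential or a damped sinusoid, and $\omega$ collects the decay rates. The SARMA model of Huang et al. (2024) assumes that the tensor formed by the $G_i$ has small response and predictor ranks $(R_1,R_2)$, possibly with sparse loadings. Zheng (2022) studies an entrywise sparse version. Both aim to make vector ARMA (VARMA) dynamics tractable for large $N$.

The theory behind this aim is local. Both papers assume that $\widehat\omega$ lies in a prescribed neighborhood of the truth, and that the true rates are nonzero and separated. Neither shows that an algorithm reaches that neighborhood. Huang et al. pose the analysis of the optimization error as their first open problem, and identify the nonconvexity in $\omega$ as the obstacle. Their benchmark is Han et al. (2022), who prove linear convergence for Tucker models given a strong signal and a good initialization.

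Global results for ARMA-type losses mostly concern the population loss in fixed dimension. Åström and Söderström (1974) prove unimodality for scalar ARMA models. Stoica and Söderström (1982) treat vector moving averages, and Simpson and Diehl (2026) treat the Kalman gain of an otherwise known system. Umenberger et al. (2022) obtain sublinear convergence for a regularized population filtering loss. The closest finite-sample result is that of Hardt et al. (2018), for output error models with white inputs. It needs a positive real condition relating the true and fitted denominators, or else an enlarged order.

This paper makes three contributions.

1. We prove a global Polyak–Łojasiewicz inequality in the Gauss–Newton metric, without a positive real condition (Theorem 1). It relies on the defining feature of (1.1): all entries share one scalar denominator.
2. We describe the finite-sample landscape. Rank-constrained least squares can have bad local minima at the true ranks (Proposition 1), but has none with predictor rank $R_1+R_2$ and free response rank (Theorem 2). With a low-rank or sparse penalty, all stationary points are accurate (Theorem 3).
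3. We give an algorithm that reaches statistical precision in $O(\log T)$ convex steps from an arbitrary initialization (Theorem 4). We know of no earlier guarantee of this kind for local search, even for scalar ARMA models.

Section 2 studies the population geometry. Section 3 presents the estimators, error bounds and algorithm, and Section 4 concludes. All proofs are in the supplement that follows.

### 1.1 Notations

A filter is a series $F(z)=\sum_{j\ge0}F_jz^j$ with real matrix coefficients, and $B$ is the backshift operator. Put $\langle F,G\rangle=\sum_j\operatorname{tr}(F_jG_j')$, so that $\|F\|$ is the Frobenius norm of the coefficient tensor. Let $\|F\|_\infty=\sup_{|z|=1}\|F(z)\|_{\rm op}$. For a Fourier series on the unit circle, $[F]_+$ keeps the strictly positive powers, and $[F]_-=F-[F]_+$.

The column spaces of $F_{(1)}=(F_1,F_2,\dots)$ and $F_{(2)}=(F_1',F_2',\dots)$ are the *response* and *predictor spaces* of $F$. Their dimensions are its response and predictor ranks. The nuclear norm is $\|\cdot\|_*$.

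Positive constants $C$ and $c$ may change between occurrences. Both $C$ and $1/c$ are bounded by fixed polynomials in the quantities $d,K,\kappa,\sigma$ defined below, and depend on nothing else.

## 2 The model and its geometry

### 2.1 General formulation

Let $m\le d$ be the number of decay rates, with conjugate pairs counted twice. Summing geometric series in (1.1) gives
$$
A(z)=\sum_{j\ge1}A_jz^j=\frac{M(z)}{q(z)},\qquad M\in\mathcal M. \tag{2.1}
$$
Here $\mathcal M$ is the space of $N\times N$ matrix polynomials of degree at most $d$ that vanish at zero. The scalar polynomial $q$ has the reciprocals of the rates as its zeros.

For distinct nonzero rates, $(G_i)\mapsto M$ is a linear bijection preserving both ranks. Form (2.1) also allows repeated and zero rates. It is the final moving average form of a VARMA model (Dufour and Pelletier, 2022).

We leave the common scale of $(M,q)$ free. For $K\ge2$, let
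$$
\mathcal Q=\{q:\ \deg q\le m,\ \ q(z)\ne0\text{ for }|z|\le1,\ \ 1\le|q(z)|^2\le K\text{ for }|z|=1\}.
$$

**Assumption 1** (Parameters). $A^*=M^*/q^*$, where $M^*\in\mathcal M$, $q^*\in\mathcal Q$ and $\|q^*\|_\infty^2\le K/2$. The filter $\Pi^*=I-A^*$ is invertible for $|z|\le1$, with inverse $\Psi^*$. Moreover, $\|\Pi^*\|_\infty,\|\Psi^*\|_\infty\le\kappa$, and the eigenvalues of $\Sigma=\operatorname{var}(\varepsilon_t)$ lie in $[\kappa^{-1},\kappa]$.

If all rates have modulus at most $\bar\rho$, then $K=2\{(1+\bar\rho)/(1-\bar\rho)\}^{2m}$ suffices. The orders $m$ and $d$ need only be upper bounds, so $(M^*,q^*)$ may be unidentified.

For $q\in\mathcal Q$, let $\mathcal V(q)$ consist of the polynomials $\dot q$ of degree at most $m$ that satisfy, on the unit circle,
$$
|\dot q|\le\tfrac12,\qquad |q|^2+2\operatorname{Re}(\bar q\dot q)\ge1,\qquad |q+\dot q|^2\le K .
$$
This set is compact and convex, and contains zero. By Rouché's theorem, $q+\mathcal V(q)\subset\mathcal Q$.

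### 2.2 A global angle inequality

Put $W=\Psi^*\Sigma^{1/2}$ and $\langle F,G\rangle_W=\langle FW,GW\rangle$. When $A^*$ generates the data, the excess prediction risk of $A$ is $\|A^*-A\|_W^2$.

The derivative of $(M+s\dot M)/(q+s\dot q)$ at $s=0$ is $(\dot M-\dot qA)/q$. These derivatives, for $\dot M\in\mathcal M$ and $\deg\dot q\le m$, form the *tangent space* at $(M,q)$.

**Theorem 1** (Angle inequality). *Let Assumption 1 hold. Let $A=M/q$, where $M\in\mathcal M$, $\deg q\le m$ and $q$ has no zeros in $|z|\le1$. Put $\Delta=A^*-A$ and $h=q^*/q$. Let $w=|h|^2$ have minimum $w_{\min}$, maximum $w_{\max}$ and mean $w_0$ on the unit circle. Define*
$$
D=h\,[\bar h\Delta\Psi^*]_+\Pi^*,\qquad v=[w]_++\tfrac12(w_0-1),\qquad \dot q=qv,\qquad \dot M=qD+vM .
$$

*(i) $\deg\dot q\le m$ and $\dot M\in\mathcal M$. Hence $D=(\dot M-\dot qA)/q$ is a tangent vector.*

*(ii) $\langle\Delta,D\rangle_W\ge w_{\min}\|\Delta\|_W^2$ and $\|D\|_W^2\le w_{\max}\langle\Delta,D\rangle_W$. Hence the $\langle\cdot,\cdot\rangle_W$-projection $\Delta_{\rm tan}$ of $\Delta$ on the tangent space satisfies*
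$$
\|\Delta_{\rm tan}\|_W^2\ \ge\ \frac{w_{\min}}{w_{\max}}\,\|\Delta\|_W^2. \tag{2.2}
$$

*(iii) If $q\in\mathcal Q$, then $s\dot q\in\mathcal V(q)$ for $0\le s\le c$.*

The left side of (2.2) is the decrease in risk predicted by a Gauss–Newton step. This local quantity therefore controls the global error. The factor depends only on the range of $|q^*/q|$, and not on $N$, $M^*$ or $\Sigma$.

**Remark 1.** The straight line from $(M,q)$ to $(M^*,q^*)$ has tangent $h\Delta$. Hardt et al. (2018) use this direction, which explains their condition $\operatorname{Re}h>0$. Theorem 1 replaces multiplication by $h$ with its product with its adjoint. That operator is always positive, and part (i) shows that the resulting direction is still tangent. The component $\dot q$ is the Newton step of Wilson (1969) for factorizing $|q^*|^2$.

### 2.3 The role of the Tucker ranks

Let $A^*$ have response and predictor ranks $(R_1,R_2)$, and define
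$$
V=(\text{predictor space of }A^*)+\Sigma^{-1}(\text{response space of }A^*),\qquad k_*=\dim V\le R_1+R_2 .
$$

**Proposition 1** (Working ranks). *Under Assumption 1, consider minimizing $\|A^*-M/q\|_W^2$ over $\mathcal M\times\mathcal Q$, with response rank at most $k_1$ and predictor rank at most $k$.*

*(i) If $k_1\ge R_1$ and $k\ge k_*$, every local minimizer satisfies $M/q=A^*$.*

*(ii) There are Gaussian models with $N=d=2$, $m=0$, $\Sigma=I$ and $R_1=R_2=1$ for which the problem with $k=1$ has a local minimizer of arbitrarily large excess risk. This holds for both $k_1=1$ and $k_1=2$. Almost surely, the same is true of the sample least squares loss for all large $T$.*

Thus the threshold $R_1+R_2$ cannot be lowered in general. It does not depend on conditioning, whereas the sufficient rank for general strongly convex losses grows with the squared condition number (Zhang, 2022).

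## 3 High-dimensional estimation

With zero initial values, the loss is
$$
L_T(A)=\frac1T\sum_{t=1}^T\Big\|y_t-\sum_{j=1}^{t-1}A_jy_{t-j}\Big\|_2^2 .
$$

### 3.1 Rank-constrained estimator

Consider
$$
\min\{L_T(M/q):\ M\in\mathcal M,\ q\in\mathcal Q,\ \operatorname{rank}M_{(2)}\le k\}. \tag{3.1}
$$
This is the rank-constrained problem of Huang et al. (2024) in the coordinates (2.1), with any working response rank $k_1\ge\min(N,kd)$.

Write $A=P(z)U'/q$, where $U\in\mathbb R^{N\times k}$ and $P$ is an $N\times k$ polynomial of degree at most $d$ with $P(0)=0$. A triple $(P,U,q)$ with $U'U=I_k$ is *second-order stationary* if two conditions hold:

- the gradient of $L_T$ in $(P,U)$ vanishes, and its Hessian in $(P,U)$ is positive semidefinite;
- the derivative of $L_T$ in $q$ is nonnegative along $\mathcal V(q)$.

Every local minimizer of (3.1) is represented by such a triple.

### 3.2 Penalized low-rank and sparse estimators

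Let $J(A)=L_T(A)+\lambda\Omega(A)$. Fix a confidence parameter $u\ge1$. Throughout, $C_0$ is a sufficiently large constant and $c_0$ a sufficiently small one, in the sense of Section 1.1. We treat two cases.

**Low-rank case.** Take $\Omega(F)=\|F_{(2)}\|_*$, and let
$$
\psi^2=R_2,\qquad \alpha^2=(N+u)/T,\qquad C_0\alpha\le\lambda\le1 .
$$

**Sparse case.** Take $\Omega(F)=\sum_{i,l}\|F^{il}\|$, where $F^{il}$ is the scalar filter in position $(i,l)$. Suppose that $A^*$ vanishes outside a block $S_1\times S_2$ of size $N_1\times N_2$, as it does when the loadings are sparse. Let
$$
\psi^2=N_1N_2,\qquad \alpha^2=(\log N+u)/T,\qquad C_0\alpha\le\lambda\le N_2^{-1/2}.
$$

A pair $(M,q)\in\mathcal M\times\mathcal Q$ is *stationary* if $s\mapsto J\{(M+s\dot M)/(q+s\dot q)\}$ has nonnegative right derivative at zero for all $\dot M\in\mathcal M$ and $\dot q\in\mathcal V(q)$. This includes local minimizers on the boundary of $\mathcal Q$.

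### 3.3 Nonasymptotic error bounds

**Assumption 2** (Innovations). $\varepsilon_t=\Sigma^{1/2}\xi_t$, where the $\xi_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $\sigma$.

**Assumption 3** (Approximate model). $y_t=\{I-A^\dagger(B)\}^{-1}\varepsilon_t$, where $A^\dagger$ has absolutely summable coefficients, $A^\dagger(0)=0$ and $\|A^\dagger-A^*\|_\infty\le c_0$. In the sparse case, the rows of $A^\dagger$ outside $S_1$ vanish.

Put $b=\|A^\dagger-A^*\|$, which is zero under correct specification. The filter $A^\dagger$ need not be rational or of low rank.

**Theorem 2** (Rank-constrained estimator). *Let Assumptions 1–3 hold, with $\max(1,k_*)\le k\le N$ and $T\ge C_0^2(N+u)$. With probability at least $1-e^{-u}$, every second-order stationary triple, and hence every local minimizer of (3.1), satisfies*
$$
\|\widehat A-A^*\|^2\le C\Big\{\frac{k(N+u)}T+b^2\Big\}.
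$$

**Theorem 3** (Penalized estimators). *Let Assumptions 1–3 hold, in either case of Section 3.2. With probability at least $1-e^{-u}$, every stationary point of $J$ satisfies*
$$
\|\widehat A-A^*\|^2\le C\delta^2,\qquad\text{where }\ \delta^2=\lambda^2\psi^2+b^2 .
$$

For $\lambda=C_0\alpha$, $b=0$ and fixed $u$, the rates are $R_2N/T$ and $N_1N_2\log N/T$. With fixed ranks and orders, these are at least as good as the rates in Theorems 3 and 4 of Huang et al. (2024). Their localization and separation conditions are not needed. Neither are their conditions on the relative sizes of the $G_i$, on spectral gaps, or on the smallest nonzero loading.

**Remark 2** (Optimality). Let $R=\min(R_1,R_2)\le N/2$, $RN\le T$ and $\kappa\ge2$. Take Gaussian VAR(1) models with $\Sigma=I$ in which the first $R$ series drive the last $\lfloor N/2\rfloor$, with coefficients $\pm1/(2\sqrt T)$. Models differing in one sign have Kullback–Leibler divergence at most $1/2$. Assouad's lemma gives minimax risk at least of order $RN/T$. Since $R_1+R_2\le(d+1)R$, the low-rank bounds are optimal in $N$, $T$ and the ranks, with $k\asymp R_1+R_2$ in Theorem 2.

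**Remark 3** (Recovering the structure). Project $\widehat A$ on its $R_1$ leading response directions and $R_2$ leading predictor directions. This keeps the denominator and, by the Eckart–Young theorem, at most triples the error.

For the rates, normalize $\widehat q(0)=q^*(0)=1$. Beyond lag $d$, the filters $(\widehat q-q^*)A^*$ and $\widehat q(A^*-\widehat A)$ agree. Hence $\|\widehat q-q^*\|\le\sqrt K\|\widehat A-A^*\|/\chi$ whenever $\chi>0$. Here $\chi$ is the least singular value of the map sending a polynomial $f$, with $\deg f\le m$ and $f(0)=0$, to the part of $fA^*$ beyond lag $d$.

### 3.4 Algorithm

**Algorithm 1** (Damped Gauss–Newton). Choose any $q^{(0)}\in\mathcal Q$, for example $q^{(0)}=1$, and a step size $\tau\in(0,1]$. For $n=0,1,\dots$:

1. Let $A^{(n)}$ minimize $J$ over $\{M/q^{(n)}:M\in\mathcal M\}$.
2. Let $(\dot M,\dot q)$ minimize $J\{A^{(n)}+(\dot M-\dot qA^{(n)})/q^{(n)}\}$ over $\mathcal M\times\mathcal V(q^{(n)})$.
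3. Set $q^{(n+1)}=q^{(n)}+\tau\dot q$.

Both subproblems are convex, with at most $N^2d+m+1$ variables. Their minima are attained because $J\ge\lambda\Omega$ and $\mathcal V(q)$ is compact. In an orthonormal basis of $\operatorname{span}\{z^j/q^2:1\le j\le2d\}$, the penalty is an ordinary nuclear or group norm.

**Theorem 4** (Global linear convergence). *Under the conditions of Theorem 3, the following holds with probability at least $1-e^{-u}$. For every $q^{(0)}\in\mathcal Q$, every $0<\tau\le c$ and every $n\ge0$,*
$$
\|A^{(n)}-A^*\|^2+\Big\{J(A^{(n)})-\inf_{\mathcal M\times\mathcal Q}J(M/q)\Big\}\le C(1-c\tau)^n\|A^*\|^2+C\delta^2 .
$$

Since $\|A^*\|^2\le C\psi^2$ and $\lambda^2\ge1/T$, statistical precision is reached after $C\tau^{-1}\log T$ iterations, whatever the value of $N$. The rate remains linear when decay rates coincide or the orders are too large, although the information matrix of $(\omega,G)$ is then singular.

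## 4 Conclusion and discussion

The shared decay rates of SARMA make its loss tractable globally. They supply, at every point, a descent direction that respects both low rank and sparse loadings. The bad local minima of Proposition 1 come from the predictor rank constraint, and a convex penalty or $R_1$ extra factors removes them.

Several limitations remain. The polynomial dependence on $d$ and $K$ is not optimized, and $K$ can be exponential in $m$ when many rates cluster. An active response rank constraint is covered only for the population loss. The convergence theorem concerns Algorithm 1 with exact subproblem solutions, and not alternating minimization. The sparse rate is not claimed to be minimax, and inference is not addressed.

# Supplementary material

## S1 Proofs for Section 2

### S1.1 Proof of Theorem 1

(i) On the circle, $\bar h(z)=h(1/z)$ has no positive powers. Since $qw=q^*\bar h$,
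$$
q[w]_+=q^*\bar h-q[w]_- .
$$
The left side has only positive powers, and the right side has none above $m$. Thus $\dot q$ is a polynomial of degree at most $m$.

Next, $q^*\bar h\Delta=\bar hM^*-wM$ and $q^*\Pi^*=q^*I-M^*$. Since $q^*$ is scalar,
$$
qD+[w]_+M=\bar hM^*-[w]_-M-[\bar h\Delta\Psi^*]_-(q^*I-M^*).
$$
The left side has only positive powers, and the right side has none above $d$. Both therefore lie in $\mathcal M$, and so does $\dot M$.

(ii) On square-summable filters vanishing at zero, multiplication by $h$ is a bijection, and $w_{\min}\|F\|^2\le\|hF\|^2\le w_{\max}\|F\|^2$. Its adjoint is $F\mapsto[\bar hF]_+$. Hence
$$
\mathcal TF=h[\bar hF]_+
$$
is self-adjoint with spectrum in $[w_{\min},w_{\max}]$. Both inequalities follow from $DW=\mathcal T(\Delta W)$. Projecting $\Delta$ on the line through $D$ gives (2.2).

(iii) Since $2\operatorname{Re}v=w-1$,
$$
|q|^2+2s\operatorname{Re}(\bar q\dot q)=(1-s)|q|^2+s|q^*|^2\in[1,\ K-sK/2],\qquad 0\le s\le1 .
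$$
Also $\|\dot q\|_\infty\le\sqrt{m+1}\,\|qv\|\le C$. For $s\le c$ we thus have $s|\dot q|\le1/2$ and $s^2|\dot q|^2\le sK/2$. This gives all three constraints. ∎

We record three facts for $q\in\mathcal Q$. First, $\mathcal T$ acts only on the lag index, with spectrum in $[1/K,K]$. Second, (ii) applies to each row, so every row of $D$ has norm at most $C$ times that of the same row of $\Delta$. Third, if $x\in\mathbb R^N$ and $A^*x=0$, then $\Pi^*x=\Psi^*x=x$, so
$$
(D-\mathcal T\Delta)x=0. \tag{S1}
$$
Thus the predictor space of $D-\mathcal T\Delta$ lies in that of $A^*$.

### S1.2 Proof of Proposition 1

(i) Let $Q$ be the projection along $V$ onto $\{x:\Sigma x\perp V\}$. It is orthogonal for the inner product defined by $\Sigma$, so $\|Q\|_{\rm op}\le\kappa$. Also $A^*Q'=0$.

For $x$ in the range of $Q$, the definition of $V$ gives $x'A^*=0$ and $A^*\Sigma x=0$. Hence $WW^{\mathsf H}x=\Sigma x$ on the circle, and $(I-Q)'WW^{\mathsf H}Q=0$. It follows that
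$$
\langle\Delta,AQ'\rangle_W=\langle\Delta Q',AQ'\rangle_W=-\|AQ'\|_W^2. \tag{S2}
$$
Replacing $M$ by $M(I-sQ')$ increases neither rank. By (S2), a local minimizer has $AQ'=0$, so its predictor space lies in $V$.

Let $\Lambda_1$ project orthogonally onto the complement of the response space of $A^*$. Along $(I-s\Lambda_1)M$, the loss has derivative $-2\|\Lambda_1A\|_W^2$. Hence $\Lambda_1A=0$.

By its definition and (S1), $D$ has these two properties as well, and so does $\dot M$. The path $(M+s\dot M,q+s\dot q)$ is therefore feasible for small $s$. Theorem 1(ii) forces $\Delta=0$.

(ii) Let
$$
y_{1t}=\varepsilon_{1t},\qquad y_{2t}=\beta(4y_{1,t-1}+y_{1,t-2})+\varepsilon_{2t}.
$$
Regress $y_t$ on two lags of the index $\theta y_{1t}+y_{2t}/\beta$. The first row of the population fit is zero, so both its ranks are at most one. Write its excess risk as $\beta^2\varphi_\beta(\theta)$.

As $\beta\to\infty$, $\varphi_\beta$ converges uniformly on $[0,16]$ to the squared distance from $(4,1,0,0)$ to the span of $(\theta,4,1,0)$ and $(0,\theta,4,1)$. As a ratio of Gram determinants, this limit is
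$$
\varphi(\theta)=\frac{64(8-\theta)^2+(16-\theta)^2+17}{(\theta^2+17)^2-16(\theta+1)^2}>0 .
$$
We have $\varphi(0)=4369/273$, $\varphi(8)=1/65$ and $\varphi(16)=4113/69905>1/17$. For large $\beta$, the minimum of $\varphi_\beta$ on $[0,16]$ is therefore attained at an interior point $\theta_0$.

The corresponding fit is nonzero, since the zero filter has excess risk $17\beta^2$. Every nearby filter of predictor rank one uses an index with $\theta$ near $\theta_0$. The fit is thus a local minimizer, and its excess risk is of order $\beta^2$.

Now fix such a $\beta$. For either value of $k_1$, the minimal sample loss given $\theta$ is continuous in $\theta$ and in finitely many sample moments, near their population values. By the ergodic theorem, it converges almost surely, uniformly on $[0,16]$, to $2+\beta^2\varphi_\beta(\theta)$. The same argument gives a sample local minimizer with excess risk at least $\beta^2\varphi_\beta(\theta_0)$. ∎

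## S2 Proofs for Section 3

### S2.1 Notations and auxiliary lemmas

Define
$$
\langle F,G\rangle_T=\frac1T\sum_{t=1}^T\Big(\sum_{j=0}^{t-1}F_jy_{t-j}\Big)'\Big(\sum_{j=0}^{t-1}G_jy_{t-j}\Big),\qquad \zeta(F)=\langle\Pi^*,F\rangle_T .
$$
Since $L_T(A)=\|\Pi^*+\Delta\|_T^2$,
$$
L_T(A)=L_T(A^*)+\|\Delta\|_T^2+2\zeta(\Delta). \tag{S3}
$$
Note also that $c\|F\|\le\|F\|_W\le C\|F\|$.

A filter is *admissible* if it equals $P/(q_1q_2q_3)$, with $q_i\in\mathcal Q$, $\deg P\le3d$ and $P(0)=0$. Since $1\in\mathcal Q$, fewer factors are allowed. Put
$$
\mathcal E(F)=\|F\|^2+\lambda\Omega(F),\qquad |f|_\lambda=\|f\|+\lambda\Omega(f)\ \text{ for a row filter }f.
$$

The proofs use a number $\eta\in(0,1/4]$, which is finally fixed as a small constant. Until then, only $C_0$ and $c_0$ depend on $\eta$, and they do so polynomially.

**Lemma S.1** (Deviation bounds). *With probability at least $1-e^{-u}$, the following holds. In the low-rank case, for all admissible $F,G$,*
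$$
|\langle F,G\rangle_T-\langle F,G\rangle_W|\le\eta\|F\|\|G\|,\qquad|\zeta(F)|\le\eta\lambda\Omega(F)+Cb\|F\| .
$$
*In the sparse case, for all admissible rows $f,g$ and all $i$,*
$$
|\langle f,g\rangle_T-\langle f,g\rangle_W|\le\eta|f|_\lambda|g|_\lambda,\qquad|\langle\pi_i^*,f\rangle_T|\le\eta\lambda\Omega(f)+Cb_i\|f\| .
$$
*Here $\pi_i^*$ is row $i$ of $\Pi^*$, and $b_i\le c_0$ is the norm of row $i$ of $A^\dagger-A^*$.*

We work on this event throughout. In the low-rank case, every admissible filter is called *regular*. In the sparse case, regularity also requires that the rows outside $S_1$ vanish and that every row satisfies $|f|_\lambda\le C$.

Such rows have $|f|_\lambda^2\le C\mathcal E(f)$. Summing over rows in the sparse case, we obtain in both cases, for regular $F$ and $G$,
$$
|\langle F,G\rangle_T-\langle F,G\rangle_W|\le C\eta\{\mathcal E(F)+\mathcal E(G)\},\qquad|\zeta(F)|\le\eta\mathcal E(F)+Cb\|F\|. \tag{S4}
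$$

**Lemma S.2** (Penalty). *Let $X$ be regular and $E=A^*-X$. Then*
$$
\Omega(X)-\Omega(A^*)\ge\Omega(E)-6\psi\|E\| .
$$
*If $A=M/q$ is regular, with $(M,q)\in\mathcal M\times\mathcal Q$, then $\Omega(D)\le K\Omega(\Delta)+C\psi\|\Delta\|$ and*
$$
\Omega(A+sD)\le\Omega(A)-(s/K)\Omega(\Delta)+Cs\psi\|\Delta\|,\qquad0\le s\le1/K .
$$

**Lemma S.3** (Regularity of partial minimizers). *Let $\eta\le c$ and $q\in\mathcal Q$. Let $X^\circ=P/q^2$ be regular, with $\deg P\le2d$. If $X$ minimizes $J$ over $X^\circ+\mathcal M/q$, then $X$ and $A^*-X$ are regular. If $X^\circ=0$, the direction $D$ at $A=X$ is regular too.*

### S2.2 Proof of Theorem 2

Apply the low-rank case of Lemma S.1 with $\lambda=C_0\alpha$. Let $A=PU'/q$ be second-order stationary. Put $\mathcal G(F)=\langle\Delta,F\rangle_T+\zeta(F)$, so that
$$
L_T(A+F)=L_T(A)-2\mathcal G(F)+\|F\|_T^2 .
$$
For admissible $F$ of predictor rank at most $2k$,
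$$
|\mathcal G(F)-\langle\Delta,F\rangle_W|\le\nu\|F\|,\qquad\text{where }\ \nu=\eta\|\Delta\|+\sqrt{2k}\,\lambda+Cb. \tag{S5}
$$
Let $\Lambda$ be the orthogonal projection onto $V^\perp$, and let $\Gamma=I-UU'$.

*Step 1: the predictor space is nearly contained in $V$.* With $Q$ as in Section S1.2, $AQ'$ is the derivative of $A$ along $\dot U=QU$. Hence $\mathcal G(AQ')=0$. Now (S2) and (S5) give $\|AQ'\|\le C\nu$. Since $A\Lambda=AQ'\Lambda$,
$$
\|A\Lambda\|\le C\nu. \tag{S6}
$$

*Step 2: the Hessian controls the gradient.* We use a standard rank-one perturbation; see Ha et al. (2020). Let the unit vector $a$ attain $\mu=\min_{\|a\|_2=1}\|AUa\|$. Take a column $g$ of a filter in $\mathcal M/q$, a vector $x\in\mathbb R^N$, and $\gamma>0$.

Replace $(P,U)$ by $(P+s\gamma qga',\ U+s\gamma^{-1}xa')$. Then $A$ changes by
$$
s\{\gamma g(Ua)'+\gamma^{-1}AUax'\}+s^2gx'.
$$
The Hessian condition and Lemma S.1 give
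$$
2\mathcal G(gx')\le C(\gamma^2\|g\|^2+\gamma^{-2}\mu^2\|x\|_2^2).
$$
Optimizing over $\gamma$ and the sign of $x$ yields $|\mathcal G(gx')|\le C\mu\|g\|\|x\|_2$. Summing over columns and applying Cauchy–Schwarz,
$$
|\mathcal G(FY)|\le C\mu\|F\|\|Y\|_{\rm F}\qquad\text{for }F\in\mathcal M/q,\ Y\in\mathbb R^{N\times N}. \tag{S7}
$$
Since $\dim V\le k$,
$$
\|(I-\Lambda)\Gamma\|_{\rm F}^2=k_*-\|(I-\Lambda)U\|_{\rm F}^2\le\|\Lambda U\|_{\rm F}^2 .
$$
Also $\mu\|\Lambda U\|_{\rm F}\le\|AUU'\Lambda\|=\|A\Lambda\|$. By (S6),
$$
\mu\|(I-\Lambda)\Gamma\|_{\rm F}\le C\nu. \tag{S8}
$$

*Step 3: testing with $D$.* Take $D,\dot M,\dot q$ from Theorem 1. The filter $DUU'$ is the derivative of $A$ along $(\dot P,\dot U,\dot q)=(\dot MU,0,\dot q)$. Stationarity and Theorem 1(iii) give $\mathcal G(DUU')\le0$.

Let $\widetilde D$ be the orthogonal projection of $D$ on $\mathcal M/q$ for $\langle\cdot,\cdot\rangle$. This projection acts only on the lag index. Since $A\Gamma=0$, we have $D\Gamma=\dot M\Gamma/q\in\mathcal M/q$. Therefore
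$$
D\Gamma=\widetilde D(I-\Lambda)\Gamma+\widetilde D\Lambda\Gamma .
$$
By (S7) and (S8), the first term contributes at most $C\nu\|\Delta\|$ to $\mathcal G$.

By (S1), $D\Lambda=-\mathcal TA\Lambda$. The second term thus has predictor rank at most $k$ and, by (S6), norm at most $C\nu$. By (S5), it contributes at most $C\nu(\|\Delta\|+\nu)$.

Finally, (S1) shows that the predictor space of $D$ lies in $\operatorname{span}(U)+V$, so (S5) applies to $D$. Hence
$$
c\|\Delta\|^2\le\langle\Delta,D\rangle_W\le\mathcal G(D)+C\nu\|\Delta\|\le C\nu(\|\Delta\|+\nu).
$$
Thus $\|\Delta\|\le C\nu$. For small $\eta$, this gives $\|\Delta\|\le C(\sqrt k\,\lambda+b)$. ∎

### S2.3 Proof of Theorem 3

Bounding every stationary point through a first-order inequality follows Loh and Wainwright (2015). Here the test direction is $D$.

Let $q\in\mathcal Q$, and let $A$ minimize $J$ over $\mathcal M/q$. By Lemma S.3, the filters $A,\Delta,D$ are regular. By Lemma S.2, $\mathcal E(D)\le C\{\mathcal E(\Delta)+\delta^2\}$. From (S3),
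$$
J(A+sD)-J(A)=-2s\langle\Delta,D\rangle_T+s^2\|D\|_T^2-2s\zeta(D)+\lambda\{\Omega(A+sD)-\Omega(A)\}.
$$
For $s\le1/K$, Theorem 1(ii), (S4) and Lemma S.2 bound the right side by
$$
-cs\,\mathcal E(\Delta)+Cs\delta\|\Delta\|+Cs(\eta+s)\{\mathcal E(\Delta)+\delta^2\}.
$$
Apply Young's inequality to the middle term, and take $\eta$ and a constant $s_0$ small. Then
$$
J(A+sD)\le J(A)-cs\,\mathcal E(\Delta)+Cs\delta^2,\qquad0\le s\le s_0. \tag{S9}
$$
By Theorem 1(iii), we may also assume $s_0\dot q\in\mathcal V(q)$.

Now let $(M,q)$ be stationary. By convexity in $M$, the filter $A=M/q$ minimizes $J$ over $\mathcal M/q$, so (S9) applies. The path $(M+s\dot M)/(q+s\dot q)$ differs from $A+sD$ by $O(s^2)$ in the norm $\Omega$. Hence $J$ has the same right derivative along both paths. That derivative is nonnegative, and (S9) gives $\mathcal E(\Delta)\le C\delta^2$. ∎

### S2.4 Proof of Theorem 4

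We prove contraction up to statistical precision, in the sense of Agarwal et al. (2012). If $X$ and $E=A^*-X$ are regular, then (S3), (S4), Lemma S.2 and Young's inequality give, for small $\eta$,
$$
c\,\mathcal E(E)-C\delta^2\le J(X)-J(A^*)\le C\{\mathcal E(E)+\delta^2\}. \tag{S10}
$$

Fix an iteration, and write $q=q^{(n)}$ and $A=A^{(n)}=M/q$. In this proof, $(\dot M,\dot q)$ denotes the output of step 2. Put $v=\dot q/q$ and $H=(\dot M-\dot qA)/q$. Then $\|v\|_\infty\le1/2$ and $q+\tau\dot q\in\mathcal Q$.

*The linearized step.* Both $0$ and $s_0D$ are feasible values of $H$. Hence $J(A+H)\le J(A)$. By (S9) and convexity,
$$
J(A+\tau H)\le J(A)-c\tau\mathcal E(\Delta)+C\tau\delta^2. \tag{S11}
$$

Multiplication by $v$ increases neither $\|\cdot\|$ nor $\Omega$, and this also holds row by row in the sparse case. So $-vA$ is regular. Since $A+H$ minimizes $J$ over $-vA+\mathcal M/q$, Lemma S.3 shows that $A+H$ and $\Delta-H$ are regular. The admissible filters $H$ and $\Delta-\tau H$ are then regular too.

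Apply the lower bound of (S10) to $A+H$ and the upper bound to $A$. This gives
$$
\mathcal E(H)\le2\mathcal E(\Delta)+2\mathcal E(\Delta-H)\le C\{\mathcal E(\Delta)+\delta^2\}. \tag{S12}
$$
The constants do not grow with $n$, because the regularity of each $A^{(n)}$ comes from Lemma S.3 with $X^\circ=0$.

*The linearization error.* We have the exact identity
$$
A^+:=\frac{M+\tau\dot M}{q+\tau\dot q}=A+\frac{\tau H}{1+\tau v}=A+\tau H+\tau^2G,\qquad G=-\frac{vH}{1+\tau v}.
$$
The remainder is proportional to the change $H$ in the filter. This is why no identifiability is needed.

The filter $G$ is admissible, with denominator $q^2(q+\tau\dot q)$. Since $\|v/(1+\tau v)\|_\infty\le1$, it is regular and $\mathcal E(G)\le\mathcal E(H)$. By (S3), (S4) and (S12),
$$
\begin{aligned}
J(A^+)-J(A+\tau H)&\le-2\tau^2\langle\Delta-\tau H,G\rangle_T+\tau^4\|G\|_T^2-2\tau^2\zeta(G)+\tau^2\lambda\Omega(G)\\
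&\le C\tau^2\{\mathcal E(\Delta)+\delta^2\}.
\end{aligned}
$$

*Contraction.* Put $g_n=J(A^{(n)})-J(A^*)$. Step 1 ensures $J(A^{(n+1)})\le J(A^+)$. For $\tau\le c$, the last display, (S11) and the upper bound in (S10) give
$$
g_{n+1}\le g_n-c\tau\mathcal E(\Delta)+C\tau\delta^2\le(1-c\tau)g_n+C\tau\delta^2 .
$$
Since $\Omega(A^*)\le\psi\|A^*\|$, we also have $g_0\le J(0)-J(A^*)\le C(\|A^*\|^2+\delta^2)$. Therefore
$$
g_n\le C(1-c\tau)^n\|A^*\|^2+C\delta^2 .
$$
The lower bound in (S10) now controls $\|A^{(n)}-A^*\|^2$. Applied to a minimizer over $\mathcal M/q$ for each $q$, it also gives $\inf J\ge J(A^*)-C\delta^2$. This controls the objective gap. ∎

### S2.5 Proof of Lemma S.1

*Decay of admissible filters.* Put $\varrho=1+1/(4d\sqrt K)$. For $q\in\mathcal Q$, Bernstein's inequality bounds the derivative of $q$ by $d\sqrt K$ on the unit circle. The derivative is then at most $d\sqrt K\varrho^d\le2d\sqrt K$ on $|z|\le\varrho$. Hence $|q|\ge1/2$ on $1\le|z|\le\varrho$.

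By Cauchy's estimate, the $j$th coefficient of $1/(q_1q_2q_3)$ is at most $8\varrho^{-j}$ in modulus. If $F=P/(q_1q_2q_3)$ is admissible, each coefficient of $P$ is a combination of $F_1,\dots,F_{3d}$ with scalar weights at most $K^{3/2}$ in modulus. Thus, for every matrix norm $|\cdot|$,
$$
|F_j|\le C\varrho^{-j}\max_{l\le3d}|F_l|. \tag{S13}
$$
In particular, $\|\Pi_j^*\|_{\rm op}\le C\varrho^{-j}$.

*Population terms.* Let $W^\dagger=(I-A^\dagger)^{-1}\Sigma^{1/2}$. For $c_0\le1/(2\kappa)$, a Neumann series gives $\|W^\dagger-W\|_\infty\le Cc_0$. Hence
$$
|\langle F,G\rangle_{W^\dagger}-\langle F,G\rangle_W|\le Cc_0\|F\|\|G\|,
$$
and we choose $c_0$ so that $Cc_0\le\eta/2$. Since $\varepsilon_t$ is uncorrelated with the past, $F(0)=0$ implies
$$
|\langle\Pi^*,F\rangle_{W^\dagger}|=|\langle A^\dagger-A^*,F\rangle_{W^\dagger}|\le Cb\|F\| .
$$
The same holds for row $i$, with $b_i$ in place of $b$.

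*Sample terms.* For $j\ge0$ and $l\ge1$, put
$$
Z_{jl}=\frac1T\sum_{\max(j,l)<t\le T}y_{t-j}y_{t-l}'-\mathbb E(y_{-j}y_{-l}').
$$
For absolutely summable $F$ and $G$ with $G(0)=0$,
$$
\langle F,G\rangle_T-\langle F,G\rangle_{W^\dagger}=\sum_{j,l}\operatorname{tr}(F_jZ_{jl}G_l'). \tag{S14}
$$

Let $\xi$ stack all coordinates of the $\xi_t$. For a unit vector $a$, the vector $(a'y_t)_{t=1}^T$ is the image of $\xi$ under an operator of norm at most $\|W^\dagger\|_\infty$. So for unit vectors $a,x$, the random part of $a'Z_{jl}x$ is a quadratic form $\xi'Y\xi$, where $Y$ has rank at most $T$ and $\|Y\|_{\rm op}\le C/T$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, with probability at least $1-2e^{-r}$,
$$
|\xi'Y\xi-\mathbb E\xi'Y\xi|\le C(\|Y\|_{\rm F}\sqrt r+\|Y\|_{\rm op}r).
$$
It extends to our infinite vector $\xi$ by truncation. Accounting for the omitted initial terms, with the same probability,
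$$
|a'Z_{jl}x|\le C\{\sqrt{r/T}+(r+j+l)/T\}. \tag{S15}
$$

*Low-rank case.* Take $r=C(j+l)(N+u)$, and $1/4$-nets of the unit sphere with at most $9^N$ points. A union bound gives, with probability at least $1-e^{-u}$,
$$
\|Z_{jl}\|_{\rm op}\le C(j+l)\alpha\qquad\text{for all }j,l.
$$
Use (S13) with the Frobenius norm to bound (S14) by $C\alpha\|F\|\|G\|$. For the pair $(\Pi^*,F)$, use it with the nuclear norm to obtain the bound $C\alpha\Omega(F)$. Since $\alpha\le\lambda/C_0\le1/C_0$, both claims follow for $C_0\ge C/\eta$.

*Sparse case.* Let $p\ge1$ be an integer with $p\alpha^2\le1$. Take $r=C(j+l)p(\log N+u)$, and $1/4$-nets on each support of size $\min(p,N)$. These contain at most $(9N)^p$ points in total. With probability at least $1-e^{-u}/2$,
$$
|a'Z_{jl}x|\le C(j+l)\sqrt p\,\alpha\qquad\text{for all }j,l\text{ and all $p$-sparse unit vectors }a,x.
$$
By sorting its coordinates, any vector $a$ splits into $p$-sparse pieces whose Euclidean norms sum to at most $\|a\|_2+\|a\|_1/\sqrt p$. By (S13), for admissible rows $f,g$ the modulus of (S14) is therefore at most
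$$
C\sqrt p\,\alpha\,\{\|f\|+\Omega(f)/\sqrt p\}\{\|g\|+\Omega(g)/\sqrt p\}.
$$
With this $C\ge1$, take $p=\lfloor\{\eta/(2C\alpha)\}^2\rfloor$. If $C_0\ge3C/\eta$, then $p\ge1$ and $p^{-1/2}\le\lambda$. This proves the first claim.

For the second, apply (S15) to the normalized rows of $\Pi_j^*$ and the coordinate vectors, with $r=C(j+l)(\log N+u)$. With probability at least $1-e^{-u}/2$, all entries of every $\Pi_j^*Z_{jl}$ are at most $C\varrho^{-j}(j+l)\alpha$ in modulus. By (S13) with the $\ell_1$ norm, (S14) for the pair $(\pi_i^*,f)$ is bounded by $C\alpha\Omega(f)\le\eta\lambda\Omega(f)$. ∎

### S2.6 Proof of Lemma S.2

Write $X=X^\flat+X^\sharp$. In the low-rank case, $X^\flat$ keeps the $R_2$ leading singular components of $X_{(2)}$. In the sparse case, it keeps the columns in $S_2$.

In both cases, $\Omega(X)=\Omega(X^\flat)+\Omega(X^\sharp)$ and $\|X^\sharp\|\le\|E\|$. The filter $A^*-X^\flat$ thus has norm at most $2\|E\|$. It has predictor rank at most $2R_2$ in the first case, and support in $S_1\times S_2$ in the second. Hence
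$$
\Omega(A^*-X^\flat)\le3\psi\|E\|,\qquad\Omega(X^\sharp)\ge\Omega(E)-3\psi\|E\|. \tag{S16}
$$
The first claim follows by the triangle inequality.

For any bounded operator $\mathcal O$ on the lag index, both penalties satisfy $\Omega(\mathcal OF)\le\|\mathcal O\|\Omega(F)$. By (S1), the filter $D-\mathcal T\Delta$ has predictor rank at most $R_2$. In the sparse case it is supported in $S_1\times S_2$, because the rows of $\Delta$ outside $S_1$ vanish. Thus $\Omega(D-\mathcal T\Delta)\le C\psi\|\Delta\|$, which gives the bound on $\Omega(D)$.

Finally,
$$
A+sD=A^\flat+(1-s\mathcal T)A^\sharp+s\mathcal T(A^*-A^\flat)+s(D-\mathcal T\Delta),
$$
and $\|1-s\mathcal T\|\le1-s/K$ for $0\le s\le1/K$. The triangle inequality and (S16) give the last claim. ∎

### S2.7 Proof of Lemma S.3

The filters $X$, $A^*-X$ and $A^*-X^\circ$ are admissible with denominator $q^2q^*$, and $D$ is admissible by Theorem 1(i). Only the sparse case needs further proof.

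In that case, both $J$ and the affine space separate over rows. Let $x,x^\circ,a^*$ be row $i$ of $X,X^\circ,A^*$, and put $e=a^*-x$. Up to a constant, the row objective is
$$
J_i(x)=\|e\|_T^2+2\langle\pi_i^*,e\rangle_T+\lambda\Omega(x).
$$

If $i\notin S_1$, then $a^*=x^\circ=0$ and $b_i=0$. Lemma S.1 gives $0=J_i(0)\ge J_i(x)\ge(1-2\eta)\lambda\Omega(x)$, so $x=0$.

If $i\in S_1$, then $|a^*|_\lambda\le2\kappa$, since $\|a^*\|\le\kappa$ and $\lambda\sqrt{N_2}\le1$. Lemma S.1 therefore gives $J_i(x)\le J_i(x^\circ)\le C$, and then
$$
\|e\|_T^2+(1-2\eta)\lambda\Omega(e)\le C(1+\|e\|).
$$
In particular, $|e|_\lambda\le C(1+\|e\|)$. Applying Lemma S.1 again,
$$
c\|e\|^2\le\|e\|_W^2\le C(1+\|e\|)+C\eta(1+\|e\|)^2 .
$$
For small $\eta$, this gives $\|e\|\le C$. Hence $|e|_\lambda\le C$ and $|x|_\lambda\le C$.

Finally, let $X^\circ=0$, and let $f$ be row $i$ of $D$. Then $\|f\|\le C\|e\|$, so $f=0$ for $i\notin S_1$. By (S1), $f-\mathcal Te$ is supported in $S_2$, so $\Omega(f)\le K\Omega(e)+C\sqrt{N_2}\|e\|$. Thus $|f|_\lambda\le C$. ∎
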